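\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsthm, amssymb, amsfonts, amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}

\DeclareMathOperator{\Ber}{Ber}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\lcm}{lcm}
\newcommand{\kk}{{\mathbf{k}}}
\newcommand{\R}{{\mathbb{R}}}
\newcommand{\Q}{{\mathbb{Q}}}
\newcommand{\Z}{{\mathbb{Z}}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\SNR}{\text{\normalfont SNR}}

\begin{document}

\title{Worst-Case Sample Complexity of Boolean Multireference Alignment with Deletions and Non-Uniform Shifts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
At low SNR, the error exponent of Boolean multireference alignment scales as $\SNR^t$, where $t$ is the autocorrelation order needed to tell the candidate signals apart. We study how large $t$ can be when $r$ of the $L$ entries of each measurement are deleted at fixed known positions. The worst case is taken over known shift distributions and over distinguishable signals that are not shifts of each other. For $r\le L/2$ consecutive deletions, we determine it up to an additive constant. It is given by an arithmetic function of $r$ alone, asymptotic to $\ln r/\ln\ln r$, even when $L$ is prime. For the worst set of at most $r<L$ deletions it is $\log_2 r+O(\log\log r)$, uniformly in $L$. The lower bound uses two deleted intervals and leaves all $2^L$ signals identifiable. If shifts of one signal must also be told apart, then even without deletions the order can grow with the number of prime factors of $L$.
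\end{abstract}

\section{Introduction}

In the Boolean multireference alignment (BMA) problem with deletions, a signal $x\in\Z_2^L$ is to be estimated from the measurements
\begin{equation}\label{model}
Y_i=\big(x(S_i+v)\big)_{v\in V}\oplus Z_i,\quad i\in\{1,\dots,N\}.
\end{equation}
Here $V\subset\Z_L$ is a known set of retained positions. The shifts $S_i$ have a known distribution $\xi$ on $\Z_L$, the entries of $Z_i$ are $\Ber(p)$, and all these variables are independent. Abbe, Pereira and Singer \cite{APS} introduced this model. They proved that the error exponent of the maximum a posteriori (MAP) decoder scales as $\SNR^t$, where $t$ is the least autocorrelation order that separates the candidate signals. Their formula holds for all $\xi$ and $V$, but they evaluate $t$ only for uniform shifts and no deletions. There $t=3$ for prime $L\ge7$, and $t\ge4$ for even $L\ge12$.

For recovery up to a shift, that basic case has bounded order. Gr\"unbaum and Moore \cite{GM} and Pebody \cite{Pebody} showed that order $6$ always suffices, and the lengths for which order $3$ suffices are listed in \cite{KK}. The bound $6$ survives either variation taken alone. Without deletions, any $\xi$ can be made uniform by shifting the measurements at random. With uniform $\xi$ and fewer than $L/6$ deletions, any six positions have a translate inside $V$.

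Neither argument applies when the two variations are combined. A lemma of Kahle \cite{Kahle} still gives $t\le1+\log_2L$ whenever $t$ is finite, and we have not found a better bound in the literature. For real signals, the relation between moments and sample complexity is known for general projections and shift distributions \cite{APS2}, and moment methods for segments with non-uniform positions are studied in \cite{ZDZ}. Without deletions, an aperiodic $\xi$ lowers the order to $2$ for real signals with non-vanishing Fourier transform \cite{aperiodic}. Real signals with few frequencies can require high order \cite{BRW}, but those examples are not Boolean.

We show that no constant bound holds in the combined model, and that the worst-case order is governed by the number $r$ of deletions. It grows like $\ln r/\ln\ln r$ for one deleted interval of length $r\le L/2$ (Theorem \ref{thmcons}). It reaches $\log_2r-O(1)$ with two deleted intervals, and no set of $r$ deletions gives more than $\log_2r+O(\log\log r)$ (Theorem \ref{thmknown}). These are worst-case results for signals that are not shifts of each other. Theorem \ref{thmshift} treats the remaining pairs.

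\section{BMA Problem with Deletions}

We regard a signal as an $L$-periodic sequence on $\Z$ with values in $\{0,1\}\subset\R$. Let $K=|V|\ge1$, let $D=\Z_L\setminus V$, and let $r=|D|$. The \emph{window} of a sequence $x$ at $s$ is
$$x[s]:=\big(x(s+v)\big)_{v\in V}.$$
We consider two variations from \cite{APS}, each with arbitrary $\xi$.
\begin{itemize}
\item \emph{Consecutive deletions:} $V=\{0,\dots,K-1\}$.
\item \emph{Known deletions:} $V$ is any subset of $\Z_L$.
\end{itemize}

For $\kk=(k_1,\dots,k_d)$, the autocorrelation of order $d$ is
$$A_{\xi,\kk}(x):=\sum_{s\in\Z_L}\xi(s)\,x(s+k_1)\cdots x(s+k_d).$$
Let $t_{\xi,V}(x,y)$ be the least $d$ such that $A_{\xi,\kk}(x)\ne A_{\xi,\kk}(y)$ for some $\kk\in V^d$. It is infinite exactly when $x[S]$ and $y[S]$ have the same law for $S\sim\xi$. For a set $\X$ of at least two signals, let $t_{\xi,V}(\X)$ be the maximum over distinct $x,y\in\X$. We call $\X$ \emph{identifiable} if this maximum is finite.

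Put $\SNR:=(p-\frac12)^2$. If the prior has identifiable support $\X$, then by \cite[Theorem III.2]{APS} the MAP error probability satisfies
\begin{equation}\label{exponent}
-\lim_{N\to\infty}\frac1N\log P_e=\Theta\big(\SNR^{\,t_{\xi,V}(\X)}\big)
\end{equation}
as $\SNR\to0$, with $L,V,\xi,\X$ fixed. Our results concern the power of $\SNR$ in (\ref{exponent}).

\section{Results}

\begin{definition}
The \emph{worst-case order} $T(L,V)$ is the largest finite value of $t_{\xi,V}(x,y)$, over all distributions $\xi$ and all $x,y\in\Z_2^L$ that are not shifts of each other.

For $n$ with prime factorization $q_1^{a_1}\cdots q_k^{a_k}$, and for $r\ge1$, let
$$\rho(n):=\sum_{i=1}^k\min\{a_i,2\},\qquad\sigma(r):=\max_{1\le n\le r}\rho(n).$$
\end{definition}

\begin{theorem}\label{thmcons}
Consider the BMA problem with $r$ consecutive deletions, where $1\le r\le L/2$. Then
\begin{equation}\label{conseq}
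\sigma(r)-1\le T(L,V)\le\sigma(r)+148.
\end{equation}
\end{theorem}

The factorization of $L$ plays no role in (\ref{conseq}). The deleted interval can hide the point at which a sequence of period $g\le r$ is cut to length $L$, so that the measurements behave as if the length were $g$. The upper bound shows that no other construction gains more than a constant. We have not optimized this constant.

\begin{theorem}\label{thmknown}
Consider the BMA problem with known deletions. Let $1\le r<L$ and $d=10+\min\{\rho(L),\sigma(r)\}$.
\begin{enumerate}
\item[(a)] Every $V$ with at most $r$ deletions satisfies
\begin{equation}\label{knowneq}
T(L,V)\le\max\{2d,\ \log_2(dr)+2\}.
\end{equation}
The same bound holds for $t_{\xi,V}(\Z_2^L)$ whenever $\Z_2^L$ is identifiable.
\item[(b)] There are $\xi$ and $V$, with at most $r$ deletions forming at most two intervals, such that $\Z_2^L$ is identifiable and
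$$t_{\xi,V}(x,y)>\log_2r-5$$
for two signals $x,y$ that are not shifts of each other.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
Let $r\to\infty$. For $r$ consecutive deletions, uniformly in $L\ge2r$,
$$T(L,V)=(1+o(1))\frac{\ln r}{\ln\ln r}.$$
For known deletions, uniformly in $L>r$,
$$\max_{|V|\ge L-r}T(L,V)=\log_2r+O(\log\log r).$$
The last error term is $O(1)$ if $L$ has a bounded number of distinct prime factors.
\end{corollary}

We do not know whether that error term is $O(1)$ for all $L$. For $r>L/2$ consecutive deletions we prove only the upper bound (\ref{knowneq}). The hard distributions in both theorems are supported on $O(r)$ shifts. For prime $L$ this is unavoidable, as we note after the proof of Theorem \ref{thmknown}(a).

A known non-uniform $\xi$ may also distinguish a signal from its own shifts. The factorization of $L$ does matter for this task.

\begin{theorem}\label{thmshift}
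\leavevmode
\begin{enumerate}
\item[(a)] Let $y$ be a shift of $x$, with $t=t_{\xi,V}(x,y)$ finite. Without deletions, $t\le\rho(L)+1$. In the settings of Theorems \ref{thmcons} and \ref{thmknown}, $t$ is at most the larger of $\rho(L)+1$ and the upper bound in (\ref{conseq}) or (\ref{knowneq}), respectively.
\item[(b)] Let $\rho(L)\ge3$ and $V=\Z_L$, and let $\X$ consist of the signals of least period $L$. There are aperiodic $\xi$, arbitrarily close to uniform, for which $\X$ is identifiable and $t_{\xi,V}(\X)\ge\rho(L)-1$.
\end{enumerate}
\end{theorem}

\section{Proof Techniques}

For a nonzero real signed measure $\nu$ on $\{0,1\}^K$, let $\ord\nu$ be the least degree of a polynomial $f$ with $\nu(f):=\sum_a\nu(a)f(a)\ne0$. The \emph{atoms} of $\nu$ are the words of nonzero mass. Polynomials may have complex coefficients, and we take real parts when a real one is needed. Then $t_{\xi,V}(x,y)=\ord\nu$ for
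\begin{equation}\label{nu}
\nu=\sum_{s\in\Z_L}\xi(s)\big(\delta_{x[s]}-\delta_{y[s]}\big),
\end{equation}
provided $\nu\ne0$. Suppose that $\Omega$ contains an atom, and that a polynomial of degree at most $d$ agrees with the indicator of $\Omega$ on all atoms. Multiplying by this polynomial gives
\begin{equation}\label{restrict}
\ord\nu\le d+\ord(\nu|_\Omega).
\end{equation}

Write $e(\theta)=e^{2\pi i\theta}$, and let $C_m$ be the subgroup of order $m$ of $\Q/\Z$. For finite $\Gamma\subset\Q/\Z$, let $d\Gamma$ be its $d$-fold sumset, and let $\E(\Gamma)$ be the complex span of the sequences $s\mapsto e(\theta s)$, $\theta\in\Gamma$. Call $\Gamma$ \emph{closed} if it contains $0$ and, with each element, all elements of the same order. For a periodic sequence $w$, let $\Lambda(w)$ consist of $0$ and the frequencies that occur in the Fourier expansion of $w$. We use four known facts.
\begin{enumerate}
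\item[(F1)] (Vandermonde.) Restriction to any $|\Gamma|$ consecutive integers is a bijection from $\E(\Gamma)$ to $\mathbb{C}^{|\Gamma|}$.
\item[(F2)] \cite[Theorem 4]{GM}, \cite{Pebody}. Two Boolean signals of the same length that are not shifts of each other differ in an autocorrelation of order at most $6$, for uniform $\xi$.
\item[(F3)] \cite{BIS}. If a closed set $\Gamma$ generates $C_m$, then $(\rho(m)+1)\Gamma=C_m$. That is, a connected integral circulant graph on $m$ vertices has diameter at most $\rho(m)+1$.
\item[(F4)] \cite[Lemma 9]{Kahle}. If $\ord\nu\ge t\ge1$, then $\nu$ has at least $2^{t-1}$ positive atoms.
\end{enumerate}

\begin{lemma}\label{spectrum}
Let $w$ be a Boolean sequence of least period $g$, and let $\Lambda=\Lambda(w)$.
\begin{enumerate}
\item[(a)] As functions of $s$, the polynomials of degree at most $d$ in the entries $w(s+v)$, $v\in\Z$, form the space $\E(d\Lambda)$.
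\item[(b)] $\Lambda$ is closed and generates $C_g$. If it has an element of order $m$, then $C_m\subset3\Lambda$.
\item[(c)] For every $R\ge1$ there is a divisor $m$ of $g$ with $m\ge\min\{R,g\}$ and $C_m\subset(\sigma(R)+4)\Lambda$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
The constants and the shifts of $w$ span $\E(\Lambda)$, and taking products gives (a).

Fourier coefficients of $w$ at frequencies of equal order are Galois conjugates, so $\Lambda$ is closed. It generates $C_g$ because $g$ is the least period. Every residue modulo $m$ is a sum of two or of three units: both numbers of terms work modulo an odd prime power, and one of them works modulo a power of $2$. Since $0\in\Lambda$, this gives (b).

For (c), list the orders $m_1,m_2,\dots$ of the elements of $\Lambda$. Put $n_0=1$ and $n_i=\lcm(m_1,\dots,m_i)$. Let $m=n_i$ be the first of these that is at least $\min\{R,g\}$. The case $i=0$ is trivial. Otherwise $n_{i-1}<R$, and (F3) and (b) give
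$$C_m=C_{n_{i-1}}+C_{m_i}\subset(\sigma(R)+1)\Lambda+3\Lambda.$$
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thmcons}, lower bound]
We need a Boolean sequence whose spectrum nearly attains the bound in (F3).

\begin{claim}\label{address}
Let $g=q_1^{a_1}\cdots q_k^{a_k}$, with primes $q_1<\dots<q_k$ and $\rho(g)\ge3$. Put
$$\theta=\frac1{q_1}+\dots+\frac1{q_{k-1}}+\frac1{q_k^{a_k}}\in C_g.$$
There is a Boolean sequence $w$ of least period $g$ such that $\theta\notin(\rho(g)-2)\Lambda(w)$.
\end{claim}

The two constant signals show that $T(L,V)\ge1$, so assume $\sigma(r)\ge3$. Choose $g\le r$ with $\rho(g)=\sigma(r)$, and take $w,\theta$ from the claim. Let $\xi$ be a distribution on $\{0,\dots,r\}$ whose reduction modulo $g$ is
$$\xi_0(s)=\big(1+\tfrac12\cos2\pi\theta s\big)/g.$$
For an integer $c$, define $x(i)=w(c+i)$ and $y(i)=w(c+1+i)$ for $0\le i<L$.

If $g\nmid L$, choose $c$ with $w(c)\ne w(c+L)$. If $g\mid L$, choose $\xi$ with $\xi(r)=0$, so that entry $L-1$ is never observed, and flip that entry of $y$. In both cases $x$ and $y$ have different Hamming weights, so they are not shifts of each other.

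No observed window wraps around, because $r+K=L$. Hence (\ref{nu}) gives
$$\nu(f)=\sum_{s\in\Z_g}\big(\xi_0(s)-\xi_0(s-1)\big)f(w[c+s]).$$
The weights in this sum are a combination of $e(\theta s)$ and $e(-\theta s)$ with nonzero coefficients. Since $K\ge g$, a window contains a full period of $w$. By Lemma \ref{spectrum}(a), $\ord\nu$ is the least $d$ with $\theta\in d\Lambda(w)$. This is finite and at least $\sigma(r)-1$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Claim \ref{address}]
The choice of $\theta$ follows the extremal graphs of \cite{BIS}. To obtain a Boolean sequence we use the idea of the address function, see \cite{NS}: one residue selects which of several sequences is read.

Write $q=q_k$, and note that $2\le k<q$. Let $w_i(s)=1$ if $s\bmod q_i^{a_i}$ lies in $[0,q_i^{a_i-1})$, and $w_i(s)=0$ otherwise. Summing a geometric series shows that $\Lambda(w_i)$ consists of $0$ and the elements of order $q_i^{a_i}$. Set
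$$h_i(s)=\mathbf 1[s\equiv i\bmod q]\,w_i(s),\qquad w=h_1+\dots+h_k.$$
The supports of the $h_i$ are disjoint, so $w$ is Boolean. Also $\Lambda(h_i)\subset C_q+\Lambda(w_i)$.

For $i<k$, the two factors of $h_i$ have coprime periods. So $h_i$ has frequencies of order $q\,q_i^{a_i}$, and these occur in no other $h_j$. If $a_k\ge2$, then $h_k(k)=1$ and $h_k(k+q^{a_k-1})=0$. So $h_k$ has a frequency of order $q^{a_k}$, which again occurs in no other $h_j$. Thus $w$ has least period $g$.

Write $\theta$ as a sum of elements of $\Lambda(w)$. Each summand has the form $\alpha+\beta$, where $\alpha\in C_q$ and $\beta$ is zero or has order $q_i^{a_i}$ for a single $i$. For $i<k$, the $q_i$-primary component of $\theta$ has order $q_i$. It requires at least one $\beta$ of order $q_i^{a_i}$, and at least two if $a_i\ge2$. If $a_k\ge2$, the $q$-primary component requires one $\beta$ of order $q^{a_k}$. In total there are at least $\rho(g)-1$ summands.
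\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thmcons}, upper bound]
Let $x,y$ not be shifts of each other, and let $\nu\ne0$ be as in (\ref{nu}). Since $\ord\nu\le K$, we may assume $L\ge28$. Put $b=\lfloor K/3\rfloor$, so that $7b\ge7(L-4)/6\ge L$. Split $\{0,\dots,L-1\}$ into seven intervals of length at most $b$. A \emph{block} is a pair $(z,I)$, where $z\in\{x,y\}$ and $I$ is one of these intervals. Its windows are $z[s]$, $s\in I$. There are $14$ blocks.

Call a periodic Boolean sequence $w$ \emph{simple} if $|\Lambda(w)|\le b$. Its period need not divide $L$, and may exceed $L$. By (F1), two simple sequences that agree at $2b$ consecutive positions are equal. Call a word in $\{0,1\}^K$ \emph{regular} if it is a window of a simple sequence.

Call a set $A$ of words \emph{$d$-independent} if every function on $A$ is given by a polynomial of degree at most $d$. In that case, for each word $c\notin A$, there is a real polynomial $f$ with
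\begin{equation}\label{separate}
\deg f\le d+1,\qquad f(c)=1,\qquad f|_A=0.
\end{equation}
Indeed, take $f=1-\sum_{a\in A}f_al_a$, where $f_a$ interpolates the indicator of $a$ on $A$, and $l_a$ is affine with $l_a(a)=1$ and $l_a(c)=0$.

\begin{claim}\label{block}
Let $(z,I)$ be a block.
\begin{enumerate}
\item[(i)] Its irregular windows form a $2$-independent set.
\item[(ii)] If it has a regular window, there are a simple sequence $w$ and an interval $I'\subset I$ such that its regular windows are $z[s]=w[s]$, $s\in I'$. If $z\ne w$, then $|I'|\le r+|\Lambda(w)|$.
\end{enumerate}
\end{claim}

We call $w$ in (ii) the sequence of the block. The rest of the proof has three steps.

\emph{Step 1: irregular atoms.} Suppose that $\nu$ has an irregular atom $c$, and fix a block. By (i) and (\ref{separate}), a polynomial of degree at most $3$ is nonzero at $c$ and vanishes on the other irregular windows of the block.

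If the block has regular windows, let $w$ be its sequence and $\E=\E(\Lambda(w))$. If $c$ is outside the linear space $\{u[0]:u\in\E\}$, a linear form vanishes on all windows of $w$ but not at $c$. Otherwise $c=u[0]$ with $u\in\E$. As $c$ is irregular, $u(v)\notin\{0,1\}$ for some $v\in\Z$. By (F1), evaluation at $v$ is given on $\E$ by a linear form $l$ in the window at $0$. Then $l^2-l$ vanishes on all windows of $w$ but not at $c$.

The product of these polynomials over all blocks is nonzero at $c$ and zero at every other atom. Hence $\ord\nu\le14\cdot5=70$. From now on we assume that all atoms are regular.

\emph{Step 2: reduction to one periodic sequence.} Let $w$ be the sequence of a block that contains an atom. Let $\Omega=\{w[s]:s\in\Z\}$ and $\nu'=\nu|_\Omega$.

Suppose that the sequence $w'$ of another block is not a shift of $w$. Apply (F2) with a common period of $w$ and $w'$. It gives a polynomial of degree at most $6$ that takes one value on all shifts of $w$ and another on all shifts of $w'$. Since $|\Lambda(w)\cup\Lambda(w')|\le2b\le K$, (F1) lets us replace each variable by a linear form in the window. After an affine rescaling, the polynomial equals $1$ on $\Omega$ and $0$ on the windows of $w'$. There are at most $13$ such blocks, so by (\ref{restrict})
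\begin{equation}\label{step2}
\ord\nu\le78+\ord\nu'.
\end{equation}

\emph{Step 3: the order of $\nu'$.} Let $g$ be the least period of $w$, and put $\Lambda=\Lambda(w)$ and $\lambda=|\Lambda|$. The map $s\mapsto w[s]$ identifies $\Z_g$ with $\Omega$. By (F1) and Lemma \ref{spectrum}(a), polynomials of degree at most $d$ on $\Omega$ correspond to $\E(d\Lambda)$.

At least one of $x,y$ is not a shift of $w$. Exchanging them only changes the sign of $\nu$, so assume it is $x$. Each positive atom of $\nu'$ lies in a block of $x$. The sequence of that block is a shift of $w$, and therefore differs from $x$. By (ii), the positive atoms of $\nu'$ are covered by seven arcs of $\Z_g$, each of length at most $\min\{g,r+\lambda\}$.

Suppose first that $\lambda\ge r$. We have $|4\Lambda|\ge\min\{g,2\lambda\}$. Indeed, if $2\Lambda\ne C_g$, there is $\phi\in3\Lambda\setminus2\Lambda$, and then $\Lambda$ and $\phi+\Lambda$ are disjoint subsets of $4\Lambda$, because $\Lambda=-\Lambda$. By (F1), each arc is $4$-independent. If $\nu'$ has no negative atom, its order is $0$. Otherwise let $c$ be a negative atom. Apply (\ref{separate}) to the positive atoms in each arc, and let $f$ be the product of the seven polynomials. Then $\deg f\le35$ and $\nu'(f^2)<0$, so $\ord\nu'\le70$.

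Suppose now that $\lambda<r$. Take $m$ from Lemma \ref{spectrum}(c) with $R=2r$. A residue class modulo $m$ meets each arc at most once. Its indicator has degree at most $\sigma(2r)+4$. Moreover $\sigma(2r)\le\sigma(r)+1$, since dividing an integer by one of its prime factors lowers $\rho$ by at most $1$. Restrict $\nu'$ to a class that contains an atom. The restriction has at most seven positive atoms, so its order is at most $3$ by (F4). By (\ref{restrict}), $\ord\nu'\le\sigma(r)+8$.

In both cases (\ref{step2}) gives $\ord\nu\le\sigma(r)+148$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Claim \ref{block}]
Suppose that (i) fails. Then there is a nonzero real function $\eta$ on $I$, supported on positions of irregular windows, such that
\begin{equation}\label{quadratic}
\sum_s\eta(s)f(z[s])=0\quad\text{whenever }\deg f\le2.
\end{equation}
After a translation, the extreme points of its support are $0$ and $n$, with $n<b$. Taking $f=1$ shows that $n\ge1$. Consider the recurrence
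\begin{equation}\label{recurrence}
\sum_{s=0}^n\eta(s)u(s+v)=0,\quad v\in\Z.
\end{equation}
Any $n$ consecutive values extend to a unique solution on $\Z$. Let $w$ be the solution that agrees with $z$ on $[0,n)$. By (\ref{quadratic}) with linear $f$, the sequence $z$ satisfies (\ref{recurrence}) for $0\le v<K$. Hence $w[s]=z[s]$ for $0\le s\le n$.

For each $v\in\Z$ there is a linear form $l_v$ with $u(v)=l_v(u[0])$ for all solutions $u$. Shifts of $w$ are solutions, so $w(s+v)=l_v(z[s])$ for $0\le s\le n$. Now (\ref{quadratic}) with $f=l_v^2$ shows that the pointwise square $w^2$ also solves (\ref{recurrence}). It agrees with $w$ on $[0,n)$, so $w^2=w$ on all of $\Z$.

Thus $w$ is Boolean. Some $n$ consecutive values must then occur twice, so $w$ is periodic. For each $\phi\in\Lambda(w)$, including $\phi=0$, the number $e(\phi)$ is a root of $\sum_s\eta(s)X^s$. So $|\Lambda(w)|\le n$, and $z[0]=w[0]$ is regular. This is a contradiction.

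For (ii), let $\alpha$ and $\beta$ be the first and last positions of regular windows in $I$. Take simple $w,w'$ with $w[\alpha]=z[\alpha]$ and $w'[\beta]=z[\beta]$. They agree on at least $K-b+1\ge2b$ consecutive positions, so $w=w'$. Hence $z=w$ on $[\alpha,\beta+K)$, and we take $I'=[\alpha,\beta]$. The sequence $z-w$ lies in $\E(C_L\cup\Lambda(w))$. If it is nonzero, (F1) gives $|I'|+K-1<L+|\Lambda(w)|$, as required.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thmknown}(a)]
The case without deletions is covered by the following claim.

\begin{claim}\label{nodel}
Let $V=\Z_L$ and $x\ne y$, and put $t=t_{\xi,V}(x,y)$. If $y$ is not a shift of $x$, then $t\le6$. If it is a shift and $t$ is finite, then $t\le\rho(L)+1$. If it is a shift and $\Z_2^L$ is identifiable, then $t\le3$.
\end{claim}

The bound (\ref{knowneq}) is nondecreasing in $r$, so we may assume $|D|=r\ge1$. Let $x,y$ be any signals with $t=t_{\xi,V}(x,y)$ finite. Let $P\subset\{0,1\}^L$ be the set of all their shifts. There are two cases.

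\emph{Case A: neither $\Lambda(x)$ nor $\Lambda(y)$ contains any of $1/L,\dots,r/L$.} Every $z\in P$ satisfies
$$\sum_{v\in\Z_L}z(v)e(-jv/L)=0,\quad 1\le j\le r.$$
As in the BCH bound \cite{MS}, the columns indexed by $D$ form an invertible Vandermonde system. So on $P$ the deleted coordinates are fixed linear functions of the retained ones, and $t=t_{\xi,\Z_L}(x,y)$. Identifiability with deletions implies identifiability without them. Hence Claim \ref{nodel} gives $t\le6$ in both situations of part (a).

\emph{Case B: $j/L\in\Lambda(x)$ for some $1\le j\le r$,} after exchanging $x$ and $y$ if necessary. Let $h=\gcd(j,L)$. Then $h\mid L$ and $h\le r$, so $\rho(h)\le d-10$. By Lemma \ref{spectrum}(b), $C_{L/h}\subset3\Lambda(x)$. Multiplication by $L/h$ has kernel $C_{L/h}$, and maps $\Lambda(x)$ to a closed subset of $C_h$. By (F3), $(\rho(h)+4)\Lambda(x)$ is the whole group generated by $\Lambda(x)$.

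So every function on the shifts of $x$ is a polynomial of degree at most $d-6$ in all $L$ coordinates. If $y$ is not a shift of $x$, then (F2) gives a polynomial of degree at most $6$ that equals $1$ on the shifts of $x$ and $0$ on those of $y$. Let $U\subset\R^P$ be the span of the monomials of degree at most $d$. We have shown that $U$ contains every function supported on the shifts of $x$.

Let $U_V\subset U$ be the span of those monomials that use only coordinates in $V$. We claim that
\begin{equation}\label{codim}
\dim U-\dim U_V\le2dr.
\end{equation}
Choose a basis of $U$ consisting of monomials of degree at most $d$. It has at most $|P|\le2L$ elements. As $P$ is shift invariant, shifting the indices of all variables gives another basis. Each monomial meets $D$ for at most $dr$ of the $L$ shifts. So in some shifted basis at most $2dr$ monomials meet $D$, which proves (\ref{codim}). A similar use of shifted information sets underlies permutation decoding \cite{MS}.

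Let $\tilde\nu$ be the measure (\ref{nu}) formed without deletions, so that $\nu$ is its marginal on $V$. Let $P_+$ be the set of positive atoms of $\tilde\nu$. They are all shifts of $x$. If $|P_+|>2dr$, then by (\ref{codim}) some nonzero $f\in U_V$ is supported on $P_+$. Then $\nu(f^2)=\tilde\nu(f^2)>0$, so $t\le2d$. If $|P_+|\le2dr$, then $\nu$ has at most $2dr$ positive atoms, and (F4) gives $t\le\log_2(dr)+2$.
\end{IEEEproof}

For prime $L$, every nonconstant signal falls under Case B and has $L$ distinct shifts, and $d\le11$. So if $\xi$ has more than $22r$ points in its support, any two signals that are not shifts of each other are separated at order at most $22$.

\begin{IEEEproof}[Proof of Claim \ref{nodel}]
Averaging $A_{\xi,\kk}$ over the $L$ translates of $\kk$ gives the autocorrelation for uniform shifts. So the first assertion follows from (F2).

Let $y=x(\cdot+u)$, and put $\eta(s)=\xi(s)-\xi(s-u)$. Then
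\begin{equation}\label{shiftnu}
\nu(f)=\sum_{s\in\Z_L}\eta(s)f(x[s]).
\end{equation}
By (F3) and Lemma \ref{spectrum}, every function on the shifts of $x$ has degree at most $\rho(L)+1$. This gives the second assertion.

For the third, the least period of $x$ does not divide $u$, so it has a prime power divisor $m$ with $m\nmid u$. The indicator of the multiples of $m$ differs from its shift by $u$. These two signals are distinguishable, so $\eta$ has nonzero sum on some residue class modulo $m$. Some element of $\Lambda(x)$ has order divisible by $m$, so $C_m\subset3\Lambda(x)$. The indicator of that class is therefore of the form $f(x[s])$ with $\deg f\le3$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thmknown}(b)]
If $r<64$, take $V=\Z_L$, $\xi=\delta_0$ and the two constant signals. Otherwise let $n\ge3$ be the largest odd integer with $2^{n+3}\le r$, so that $n>\log_2r-5$. We realize the parity measure on $\{0,1\}^n$, which is the extremal example for (F4) in \cite{Kahle}. We keep enough freedom in $\xi$ to make every signal identifiable.

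Put $\ell=2^{n+1}+n$. Then $3\ell+2n\le2^{n+3}\le r<L$. Define the following sets of integers, read modulo $L$:
\begin{gather*}
B=[0,\ell),\quad J=[0,n),\quad D=[-\ell,0)\cup[n,n+\ell),\\
M_0=[0,\ell-n],\quad M=M_0\cup\{-n,\ell\}.
\end{gather*}
There are $2\ell\le r$ deletions. Since $3\ell+2n\le L$, we have
\begin{gather}
B-s\subset D\cup J\quad\text{for }s\in M_0,\label{geom1}\\
(D-n)\cap(D+\ell)=B.\label{geom2}
\end{gather}
Let $w$ be a de Bruijn word indexed by $B$, in which every binary word of length $n+1$ occurs. For $s\in M_0$ let $w_s=(w(s+i))_{i\in J}$. Write $\bar a$ for the complement of a word $a$, and $|a|$ for its weight. Let $x=w$ and $y=\bar w$ on $B$, and let both vanish elsewhere. Their weights add up to the odd number $\ell$, so they are not shifts of each other.

Let $H$ be the linear space of all $\eta\in\R^M$ for which there is a number $\gamma(\eta)$ with
\begin{equation}\label{parity}
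\sum_{s:\,w_s=a}\eta(s)-\sum_{s:\,w_s=\bar a}\eta(s)=\gamma(\eta)(-1)^{|a|}
\end{equation}
for all $a\in\{0,1\}^n$. The sums are over $s\in M_0$. Since $n$ is odd, $a$ and $\bar a$ have opposite parities. So $H$ contains a strictly positive vector with $\gamma=1$: give total mass $2$ to the occurrences of each even word, total mass $1$ to those of each odd word, and mass $1$ to each of $-n$ and $\ell$.

A nonempty open subset of $H$ is not covered by finitely many proper subspaces. We can therefore choose a probability vector $\xi\in H$ with $\gamma(\xi)>0$ such that
\begin{equation}\label{generic}
\zeta\in\{0,\pm1\}^M\text{ and }\zeta\perp\xi\quad\Longrightarrow\quad\zeta\perp H.
\end{equation}

By (\ref{geom1}), for $s\in M_0$ the windows $x[s]$ and $y[s]$ equal $w_s$ and $\bar w_s$ on $J$, and vanish elsewhere. By (\ref{geom2}), both are zero for $s\in\{-n,\ell\}$. So $\nu$ is the measure $\gamma(\xi)(-1)^{|a|}$ on the words supported in $J$. Its order is $n$.

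\begin{claim}\label{rigid}
If two distinct signals $x',y'$ have the same first order autocorrelations on $V$, then $x'-y'=\pm(x-y)$.
\end{claim}

Such signals agree outside $B$, and on $B$ they equal $w$ and $\bar w$ in some order. The set $s+J$ lies in $B$ for $s\in M_0$, and is disjoint from $B$ for $s\in\{-n,\ell\}$. So the measure (\ref{nu}) of $x',y'$ has marginal $\pm\gamma(\xi)(-1)^{|a|}$ on $J$, and is nonzero. Hence $\Z_2^L$ is identifiable, with $t_{\xi,V}(\Z_2^L)=n$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Claim \ref{rigid}]
Let $z=x'-y'$. For each $v\in V$, the vector $(z(s+v))_{s\in M}$ is orthogonal to $\xi$, and hence to $H$ by (\ref{generic}). The space $H$ contains $\delta_{-n}$ and $\delta_\ell$. So $z$ vanishes on $V-n$ and on $V+\ell$, whose union is the complement of $B$ by (\ref{geom2}).

The space $H$ also contains $\delta_s-\delta_{s'}$ when $w_s=w_{s'}$, and $\delta_s+\delta_{s'}$ when $w_s=\bar w_{s'}$. So for $i\in J$ there are functions $\Phi_i$ on $\{0,1\}^n$ with
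$$z(s+i)=\Phi_i(w_s)\ \ (s\in M_0),\qquad\Phi_i(\bar a)=-\Phi_i(a).$$
Every word $(a_0,\dots,a_n)$ occurs in $w$. Comparing its two subwords of length $n$ gives
$$\Phi_{i+1}(a_0,\dots,a_{n-1})=\Phi_i(a_1,\dots,a_n),\quad0\le i\le n-2.$$
Iterating down to $\Phi_0$ shows that $\Phi_i(a_0,\dots,a_{n-1})$ does not depend on $a_0,\dots,a_{i-1}$. Iterating up to $\Phi_{n-1}$ shows that it does not depend on $a_{i+1},\dots,a_{n-1}$. The same identity then gives $\Phi_i(a)=\varphi(a_i)$ for a single function $\varphi$, with $\varphi(0)=-\varphi(1)$. Thus $z=\varphi(1)(x-y)$, and $\varphi(1)=\pm1$ because $z\ne0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{cor}]
Products of the first primes and the prime number theorem give $\sigma(r)\ge(1-o(1))\ln r/\ln\ln r$. Conversely, an integer $g$ with $\rho(g)=n$ is at least the product of the first $n$ terms of $2,2,3,3,5,5,\dots$. So $g\ge(\lfloor n/2\rfloor!)^2$, and $\ln g\ge(1-o(1))\,n\ln n$. Hence $\sigma(r)\sim\ln r/\ln\ln r$, and the first statement follows from (\ref{conseq}).

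In (\ref{knowneq}) we now have $d=o(\log r)$, and $d=O(1)$ if $L$ has a bounded number of distinct prime factors. Together with Theorem \ref{thmknown}(b), this gives the other statements.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thmshift}]
Without deletions, (a) is part of Claim \ref{nodel}. In the proof of Theorem \ref{thmknown}(a), Case B applies to every pair, and Case A reduces to that claim. The upper bound in Theorem \ref{thmcons} used the assumption on $x,y$ only in Step 3, to exclude that both are shifts of $w$. If they are, then $g\mid L$ and $\nu=\nu'$, so (F3) gives $\ord\nu\le\rho(L)+1$. This proves (a).

For (b), take $w$ and $\theta$ from Claim \ref{address} with $g=L$, and put $u=L/q_k^{a_k}>1$. For $0<\varepsilon<\frac12$ let
$$\xi(s)=\frac1L\big(1+\varepsilon\cos2\pi\theta s+\varepsilon\cos(2\pi s/u)\big).$$
The frequencies $\theta$ and $1/u$ have different orders and generate $C_L$, so $\xi$ is aperiodic. A signal in $\X$ has $L$ distinct shifts, so by (\ref{shiftnu}) any two of them are distinguishable. All other pairs are distinguishable by Claim \ref{nodel}. Thus $\X$ is identifiable.

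Finally take $x=w$ and $y=w(\cdot+u)$. In $\eta(s)=\xi(s)-\xi(s-u)$ the terms of frequency $\pm1/u$ cancel. Those of frequency $\pm\theta$ do not, since $\theta u\notin\Z$. By (\ref{shiftnu}) and Lemma \ref{spectrum}(a), $t_{\xi,V}(x,y)$ is the least $d$ with $\theta\in d\Lambda(w)$, which is at least $\rho(L)-1$.
\end{IEEEproof}

\end{document}
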